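\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\pr}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of Gaussian and bootstrap approximations\\ for functional principal component regression}
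\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{Yeon26} found that the functional principal component regression estimator admits Gaussian and bootstrap approximations once it is scaled by a suitable operator.
The original proof combines contour-integral perturbation theory with a quoted central limit theorem in Wasserstein distance.
We give a short proof that uses no contour integrals and derives the required central limit theorem in about a page.
With $n$ observations and $J$ components, it improves the Gaussian rate from $J/\sqrt n$ to $\sqrt{J/n}$ under fewer assumptions, and it gives bootstrap consistency with only two error moments.
The bootstrap rate printed in the original theorem is false, as we show by two examples.
We prove a corrected rate, whose stochastic term is sharp.
\end{abstract}

\section{Introduction}

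\subsection{Background}

In scalar-on-function regression (SoFR), a real response depends linearly on a random element of a Hilbert space through a slope $\beta$.
Functional principal component regression (FPCR) estimates $\beta$ by least squares on the leading $J$ eigenfunctions of the sample covariance operator $\hG$.
The resulting estimator $\hat\beta_J$ attains optimal convergence rates \citep{CH06,HH07}, but no scalar normalization gives it a non-degenerate limit law \citep{CMS07}.
\citet[Theorem~2.1]{Yeon26} proposed the statistic $\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J-\beta)$ and approximated its law by a Gaussian law and by the residual bootstrap.
That theorem is the subject of this paper.

\subsection{Challenges}

As \citet{Yeon26} observed, the statistic is a weighted sum of the regression errors.
Two difficulties remain after this observation.

First, the weights involve inverse powers of small sample eigenvalues.
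The original proof controls them by comparing $\hG_J^{-1}$ and the sample spectral projection with their population versions.
It does so through resolvent expansions on a contour around each eigenvalue, with most details drawn from \citet{CMS07} and \citet{YDN23}.

Second, one needs a central limit theorem (CLT) in quadratic Wasserstein distance with no logarithmic loss and with explicit dependence on the dimension.
The original proof quotes \citet{Bonis20}.
That result, and its refinements by \citet{FK23}, \citet{FSWW26} and \citet{Ruan26}, are proved by expanding a score function in Hermite polynomials and estimating a tensor of each order.

\subsection{Contributions}

We treat both difficulties directly.
For the first, the only fact needed about the weights is that the squared leverages sum to $O_\pr(J^2/n)$.
This follows from the eigenvalue equation and the single gap between the $J$-th and $(J+1)$-th eigenvalues, without any approximation of $\hG_J^{-1}$.
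The same estimate bounds the bias in the residuals.
It is an inequality of the type introduced by \citet{DK70}; related projection bounds and bias decompositions appear in \citet{RW20} and \citet{Wahl18}.

For the second, we give a one-page proof of the CLT in Lemma~\ref{lemCLT}.
The bound itself is not new: its fourth-moment form is \citet[Corollary~2.2]{FSWW26}, and the truncated form used here is implicit in their calculations.
We also borrow the ingredients of the proof.
Resampling one summand with truncation is due to \citet{Bonis20}.
The martingale coupling and the use of Bessel's inequality are taken from \citet{FSWW26}, the former building on \citet{Lehec13} and \citet{EMZ20}, and we use the time scale of \citet[Proposition~3.1]{Ruan26}.
Our simplification is to leave the Gaussian likelihood ratio unexpanded, so that two scalar Gaussian integrals replace the Hermite series.
Beyond elementary probability, the proof of our theorem uses only Weyl's eigenvalue inequality and L\'evy's characterization of Brownian motion.

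We recover the Gaussian part of the original theorem with a better rate, and bootstrap consistency under the original hypotheses.
We do not prove the bootstrap rate as printed, because it is false.
Proposition~\ref{propFalse} gives counterexamples, and Theorem~\ref{thmMain}(b) gives the corrected bounds.

\subsection{Organization of the paper}

Section~\ref{secMain} states the results and Section~\ref{secConc} concludes.
The theorem is proved in Appendices~\ref{appPre}--\ref{appCLT}.
The counterexamples, which the proof does not use, are in Appendix~\ref{appFalse}.

\section{Main results}\label{secMain}

\subsection{SoFR models}

Let $\HH$ be an infinite-dimensional separable Hilbert space, and let $\{(Y_i,X_i)\}_{i=1}^n$ be independent copies of $(Y,X)$, where $\E\|X\|^2<\infty$ and
\[
Y=\alpha+\ip{\beta}{X}+\e,\qquad \E[\e|X]=0,\qquad \E[\e^2|X]=\sigma^2\in(0,\infty).
\]
The error need not be independent of $X$.
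Write $\Gamma=\sum_{j\ge1}\g_j\,\phi_j\otimes\phi_j$ for the covariance operator of $X$.
As in \citet{Yeon26}, we assume throughout that $\ker\Gamma=\{0\}$ and $\g_1>\g_2>\dots>0$.
The eigengaps are $\delta_1=\g_1-\g_2$ and $\delta_j=\min\{\g_{j-1}-\g_j,\g_j-\g_{j+1}\}$ for $j\ge2$.

\subsection{FPCR estimator and residual bootstrap}

Let $(\hat\g_j,\hat\phi_j)$ be the eigenpairs of $\hG=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$, in decreasing order.
For $J=J_n$ and $a\in\R$, put
\[
\hG_J^a=\sum_{j\le J}\hat\g_j^a\,\hat\phi_j\otimes\hat\phi_j,\qquad
\Gamma_J^a=\sum_{j\le J}\g_j^a\,\phi_j\otimes\phi_j,\qquad
\hP_J=\hG_J^0,\qquad \Pi_J=\Gamma_J^0.
\]
The FPCR estimator and its residuals are
\[
\hat\beta_J=\hG_J^{-1}\,\frac1n\sum_{i=1}^n(X_i-\bar X)Y_i,\qquad
\hat\e_i=Y_i-\bar Y-\ip{\hat\beta_J}{X_i-\bar X}.
\]
Draw $\e_1^*,\dots,\e_n^*$ independently and uniformly from the residuals, and let $\hat\beta_J^*$ be the same estimator computed from $Y_i^*=\bar Y+\ip{\hat\beta_J}{X_i-\bar X}+\e_i^*$.
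The statistics of interest are
\[
T_J=\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J-\beta),\qquad
T_J^*=\sqrt{n/J}\,\hG_J^{1/2}(\hat\beta_J^*-\hat\beta_J).
\]

\subsection{Gaussian and bootstrap approximation results}

The Wasserstein distance $\W(U,V)$ is the infimum of $(\E\|U'-V'\|^2)^{1/2}$ over couplings $(U',V')$ of the laws of $U$ and $V$.
In $\W^X$, laws are conditional on $X_1,\dots,X_n$, and starred quantities have their bootstrap law, that is, their law given all the data.
We write $\E^X$ and $\E^*$ for the corresponding expectations.
Given the regressors, let $G_J$ be centered Gaussian with covariance $\hP_J$.
Finally, put
\[
b_J=\sum_{j>J}\g_j\ip{\beta}{\phi_j}^2 .
\]
The conditions of \citet{Yeon26} are the following:
\begin{enumerate}[label=(C\arabic*)]
\item $\kappa=\sup_j\g_j^{-2}\,\E\ip{X-\E X}{\phi_j}^4<\infty$;\label{C1}
\item $j\mapsto\g_j$ is convex for large $j$;\label{C2}
\item $\sup_j\g_j\,j\log j<\infty$;\label{C3}
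\item $n^{-1}\sum_{j\le J}\delta_j^{-2}+n^{-1/2}J^2\log J\to0$.\label{C4}
\end{enumerate}
Under these conditions, Theorem~2.1 of that paper asserts that
\begin{align}
\W^X(T_J,\sigma J^{-1/2}G_J)&=O_\pr(n^{-1/2}J),\label{eqOldA}\\
\W^X(T_J,T_J^*)&=O_\pr(n^{-1/2})+O_\pr(J/n)+O(b_J).\label{eqOldB}
\end{align}
For \eqref{eqOldA} it also assumes that $\E[\e^4|X]$ is a finite constant and that $J=o(n^{1/w})$ for some $w>6$.
We replace these two assumptions by the weaker condition
\begin{enumerate}[label=(E)]
\item $\E[\e^4|X]\le\mu_4$ almost surely, for some constant $\mu_4<\infty$.\label{CE}
\end{enumerate}

\begin{thm}\label{thmMain}
Assume Conditions~\ref{C1}, \ref{C2} and \ref{C4}.
\begin{enumerate}[(a)]
\item (Gaussian approximation) Under Condition~\ref{CE},
\[
\W^X(T_J,\sigma J^{-1/2}G_J)=O_\pr(\sqrt{J/n}).
\]
\item (Bootstrap approximation) With no further assumption,
\begin{equation}\label{eqB1}
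\W^X(T_J,T_J^*)\le o_\pr(1)+2b_J/\sigma,
\end{equation}
so the bootstrap is consistent when $J\to\infty$. Under Condition~\ref{CE},
\begin{equation}\label{eqB2}
\W^X(T_J,T_J^*)\le O_\pr(\sqrt{J/n})+2b_J/\sigma.
\end{equation}
If, instead of \ref{CE}, $\e$ is independent of $X$, then
\begin{equation}\label{eqB3}
\W^X(T_J,T_J^*)^2\le2\W(Q,Q_n)^2+O_\pr(n^{-1/2})+O_\pr(J/n)+4b_J,
\end{equation}
where $Q$ is the law of $\e$ and $Q_n$ is the empirical law of $\e_1,\dots,\e_n$.
\end{enumerate}
\end{thm}

Part~(a) implies \eqref{eqOldA}.
The next result explains why part~(b) differs from \eqref{eqOldB}, which reduces to $O_\pr(n^{-1/2})$ when $\beta=0$.

\begin{prop}\label{propFalse}
There are a bounded regressor $X$ and a sequence $J\to\infty$, with $J=O(\log\log n)$, that satisfy Conditions~\ref{C1}--\ref{C4} and have the following properties. Let $\beta=0$, and let $\e$ be symmetric and independent of $X$.
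\begin{enumerate}[(a)]
\item If $\pr(|\e|>x)=x^{-5/2}$ for $x\ge1$, then $n^{1/4}\,\W^X(T_J,T_J^*)\to\infty$ in probability.
\item If $\e=\pm1$, then $\W^X(T_J,T_J^*)\ge\frac1{10}\sqrt{J/n}$ with probability tending to one.
\end{enumerate}
\end{prop}

\begin{rem}
The original argument for \eqref{eqOldB} ends with a bound on the \emph{squared} distance.
On the way it asserts that $\W(Q,Q_n)=O(n^{-1/2})$, citing a theorem of \citet{Bonis20} that concerns normalized sums rather than empirical laws.
Inequality~\eqref{eqB3} is the conclusion of that argument with this term retained.
Proposition~\ref{propFalse}(a) shows that even the squared form of \eqref{eqOldB} needs an extra assumption on the errors; under \ref{CE}, it follows from \eqref{eqB2}.
Proposition~\ref{propFalse}(b) shows that no moment assumption rescues the unsquared form, and that the term $\sqrt{J/n}$ in \eqref{eqB2} is sharp.
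\end{rem}

\section{Conclusion}\label{secConc}

Both approximations come from one normal approximation, applied first to the errors and then to the resampled residuals.
The functional design enters only through the sum of squared leverages and the in-sample bias.
For least squares on any other $J$-dimensional space chosen from the regressors alone, these are the two quantities that the same approach would need to bound.

\appendix

\section{Preliminaries}\label{appPre}

Translating $X$ changes none of the statistics, so we take $\E X=0$.
For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm; $|\cdot|$ is the Euclidean norm on $\R^n$.
We work on the event $\hat\g_J>0$, whose probability tends to one (Appendix~\ref{appDesign}).
Define the weights and leverages
\[
a_i=n^{-1/2}\,\hG_J^{-1/2}(X_i-\bar X),\qquad h_i=\|a_i\|^2 .
\]
Then $\sum_ia_i=0$, $\sum_ia_i\otimes a_i=\hP_J$ and $\sum_ih_i=J$.
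Substituting the model gives $\hat\beta_J=\hP_J\beta+n^{-1/2}\hG_J^{-1/2}\sum_ia_i\e_i$, and similarly for $\hat\beta_J^*$.
Hence, as in \citet{Yeon26},
\begin{equation}\label{eqRep}
T_J=J^{-1/2}\sum_ia_i\e_i,\qquad T_J^*=J^{-1/2}\sum_ia_i\e_i^*.
\end{equation}
The residuals sum to zero and satisfy
\begin{equation}\label{eqRes}
\hat\e_k=\e_k-p_k+q_k,\qquad
p_k=\bar\e+\sqrt J\ip{a_k}{T_J},\qquad
q_k=\ip{(I-\hP_J)\beta}{X_k-\bar X}.
\end{equation}
The vector $p\in\R^n$ is the orthogonal projection of the error vector onto the span of the constant vector and the $J$ sample score vectors, so $\E^X|p|^2=\sigma^2(J+1)$.
The vector $q$ depends only on the regressors and is orthogonal to this span, because $\sum_kq_k=0$ and $\sum_kq_ka_k=0$.
We set
\[
\hat b_J=n^{-1}|q|^2=\|\hG^{1/2}(I-\hP_J)\beta\|^2,\qquad
\hat\sigma^2=n^{-1}\sum_k\hat\e_k^2 .
\]
Finally, let $\psi(x)=\min\{x^2,x^4\}$. Since $\psi$ increases with $|x|$ and $\psi(2x)\le16\psi(x)$,
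\begin{equation}\label{eqPsi}
\psi(x+y)\le16\psi(x)+16\psi(y).
\end{equation}

\section{Proof of the theorem}\label{appProof}

We use two lemmas proved below. Lemma~\ref{lemDesign} states that
\begin{equation}\label{eqDesign}
\sum_ih_i^2=O_\pr(J^2/n),\qquad \hat b_J\le2b_J+O_\pr(n^{-1/2}).
\end{equation}
Next, fix the regressors and let $\eta_1,\dots,\eta_n$ be independent and centered, with common variance $s^2>0$.
Apply Lemma~\ref{lemCLT} to $V_i=a_i\eta_i/s$ in the range of $\hP_J$.
Since $s^2\psi(x/s)\le(1+s^{-2})\psi(x)$, this gives
\begin{equation}\label{eqKey}
\W\Big(J^{-1/2}\sum_ia_i\eta_i,\;sJ^{-1/2}G_J\Big)^2\le\frac{96(1+s^{-2})}{J}\sum_i\E\psi(h_i^{1/2}\eta_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thmMain}(a)]
Take $\eta_i=\e_i$ in \eqref{eqKey}.
By \ref{CE} and \eqref{eqDesign}, the right side is at most $96(1+\sigma^{-2})\mu_4J^{-1}\sum_ih_i^2=O_\pr(J/n)$.
\end{proof}

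\begin{proof}[Proof of Theorem~\ref{thmMain}(b)]
Since $\E^X\|G_J\|^2=J$, the triangle inequality gives
\begin{equation}\label{eqTri}
\W^X(T_J,T_J^*)\le\W^X(T_J,\sigma J^{-1/2}G_J)+\W^X(T_J^*,\hat\sigma J^{-1/2}G_J)+|\hat\sigma-\sigma|,
\end{equation}
where $\hat\sigma$ is held fixed in the second term.

We begin with the last term.
By \eqref{eqRes}, $n\hat\sigma^2=\sum_k\e_k^2-|p|^2+2\sum_kq_k\e_k+n\hat b_J$.
Here $|p|^2=O_\pr(J)=o_\pr(n^{1/2})$ by \ref{C4}, and $\E^X(\sum_kq_k\e_k)^2=\sigma^2n\hat b_J=O_\pr(n)$. Thus
\begin{equation}\label{eqVar}
\hat\sigma^2=n^{-1}\sum_k\e_k^2+\hat b_J+O_\pr(n^{-1/2}).
\end{equation}
It follows that $\hat\sigma^{-2}=O_\pr(1)$ and that $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma\le2b_J/\sigma+o_\pr(1)$.
Under \ref{CE}, the $o_\pr(1)$ term is $O_\pr(n^{-1/2})$.

For the other two terms, put
\[
L=\frac1J\sum_i\E^X\psi(h_i^{1/2}\e_i),\qquad
L'=\frac1{nJ}\sum_{i,k}\E^X\psi(h_i^{1/2}\e_k).
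\]
By \eqref{eqKey}, the square of the first term in \eqref{eqTri} is at most a constant times $L$.
The square of the second is $O_\pr(L'+J/n)$.
To see this, apply \eqref{eqKey} with $\eta_i=\e_i^*$ and note from \eqref{eqPsi} that
\[
\frac1J\sum_i\E^*\psi(h_i^{1/2}\e_i^*)
\le\frac{16}{nJ}\sum_{i,k}\psi(h_i^{1/2}\e_k)+\frac{16}J\sum_ih_i^2\cdot\frac1n\sum_k(q_k-p_k)^4 .
\]
The first sum on the right is $O_\pr(L')$ by Markov's inequality, and the final average is at most $8\|\beta\|^4n^{-1}\sum_k\|X_k-\bar X\|^4+8n^{-1}|p|^4=O_\pr(1)$.

Under \ref{CE}, both $L$ and $L'$ are at most $\mu_4J^{-1}\sum_ih_i^2=O_\pr(J/n)$, which proves \eqref{eqB2}.

Without \ref{CE}, let $K=(n/J)^{1/8}$ and $\tau_k=\E^X[\e_k^2\,\ind(|\e_k|>K)]\le\sigma^2$.
The average $\bar\tau$ is $o_\pr(1)$, because its expectation tends to zero.
Splitting at $|\e_k|=K$ and using the Cauchy--Schwarz inequality,
\[
L+L'\le\frac{2K^4}J\sum_ih_i^2+\frac1J\sum_ih_i\tau_i+\bar\tau
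\le o_\pr(1)+\Big(\frac n{J^2}\sum_ih_i^2\Big)^{1/2}\sigma\bar\tau^{1/2}=o_\pr(1).
\]
This proves \eqref{eqB1}.

For \eqref{eqB3} we use the classical coupling of \citet{BF81} and \citet{Free81}.
Let $\widehat Q$ be the empirical law of the residuals, and insert in \eqref{eqRep} independent copies of an optimal coupling of $Q$ and $\widehat Q$.
Both laws are centered and $\sum_ih_i=J$, so $\W^X(T_J,T_J^*)\le\W(Q,\widehat Q)\le\W(Q,Q_n)+\W(Q_n,\widehat Q)$.
Moreover, $\W(Q_n,\widehat Q)^2\le n^{-1}|q-p|^2=\hat b_J+O_\pr(J/n)$, and \eqref{eqDesign} finishes the proof.
\end{proof}

\section{Leverage and bias}\label{appDesign}

\begin{lem}\label{lemDesign}
Under Conditions~\ref{C1} and \ref{C4}, $\sum_ih_i^2=O_\pr(J^2/n)$.
If Condition~\ref{C2} also holds, then $\hat b_J\le2b_J+O_\pr(n^{-1/2})$.
\end{lem}

\begin{proof}
By \ref{C1} and Minkowski's inequality,
\begin{equation}\label{eqMom}
\E\|X\|^4\le\kappa(\tr\Gamma)^2,\qquad \E\|\Gamma_J^{-1/2}X\|^4\le\kappa J^2 .
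\end{equation}
Put $\err=\hG-\Gamma$, so that $\err\phi_j=n^{-1}\sum_i(\ip{X_i}{\phi_j}X_i-\g_j\phi_j)-\ip{\bar X}{\phi_j}\bar X$.
The summands are independent and centered, and $\E\ip{\bar X}{\phi_j}^4\le3\kappa\g_j^2/n^2$.
The Cauchy--Schwarz inequality therefore gives $\E\|\err\phi_j\|^2\le C\g_j/n$, with $C$ independent of $j$ and $n$.
Summing over $j$ yields $\|\err\|=O_\pr(n^{-1/2})$.

For $j\le J$, let $d_j=\g_j-\g_{J+1}\ge\delta_j$.
By \ref{C4}, $nd_J^2\to\infty$, so we may work on the event $\|\err\|\le d_J/2$.
On this event, Weyl's inequality $|\hat\g_j-\g_j|\le\|\err\|$ gives
\[
\hat\g_J\ge\g_J/2\ge\|\err\|,\qquad \g_j-\hat\g_{J+1}\ge d_j/2\quad(j\le J).
\]
The eigenvalue equation implies $(\hG-\g_jI)(I-\hP_J)\phi_j=(I-\hP_J)\err\phi_j$.
Since $\hG\le\hat\g_{J+1}I$ on the range of $I-\hP_J$, we obtain $\|(I-\hP_J)\phi_j\|\le2\|\err\phi_j\|/d_j$. Hence
\begin{equation}\label{eqRho}
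\rho=\|\hP_J(I-\Pi_J)\|_{\rm HS}^2=\|(I-\hP_J)\Pi_J\|_{\rm HS}^2=O_\pr\Big(\frac1n\sum_{j\le J}\frac{\g_j}{d_j^2}\Big),
\end{equation}
where the two squared norms agree because each equals $J-\tr(\Pi_J\hP_J)$.

\emph{Leverage.}
The ratio $\g_j/d_j^2=1/d_j+\g_{J+1}/d_j^2$ is largest at $j=J$, so
\begin{equation}\label{eqRho2}
\rho/\g_J=O_\pr\big(J/(nd_J^2)\big)=o_\pr(J).
\end{equation}
Also, $\|\hG_J^{-1/2}\Gamma^{1/2}\|^2=\|\hP_J-\hG_J^{-1/2}\err\,\hG_J^{-1/2}\|\le2$.
Writing $x=\Gamma^{1/2}\Gamma_J^{-1/2}x+(I-\Pi_J)x$, we find
\[
\|\hG_J^{-1/2}x\|^2\le4\|\Gamma_J^{-1/2}x\|^2+4(\rho/\g_J)\|x\|^2,\qquad x\in\HH.
\]
By Jensen's inequality, \eqref{eqMom} and \eqref{eqRho2},
\[
n\sum_ih_i^2=\frac1n\sum_i\|\hG_J^{-1/2}(X_i-\bar X)\|^4\le\frac{16}n\sum_i\|\hG_J^{-1/2}X_i\|^4=O_\pr(J^2).
\]

\emph{Bias.}
Splitting $\beta=(I-\Pi_J)\beta+\Pi_J\beta$ gives
\[
\hat b_J\le2\|\hG^{1/2}(I-\Pi_J)\beta\|^2+2\hat\g_{J+1}\|(I-\hP_J)\Pi_J\beta\|^2
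\le2b_J+\big(4\|\err\|+2\g_{J+1}\rho\big)\|\beta\|^2 .
\]
It remains to bound $\g_{J+1}\rho$.
For large $k$, \ref{C2} gives $\g_{k+l}\ge\g_k-l(\g_k-\g_{k+1})$ for all $l\ge0$.
Summing the positive parts yields $\tr\Gamma\ge\g_k^2/\{2(\g_k-\g_{k+1})\}$.
As the eigenvalues are distinct, there is thus a constant $c>0$ such that $\g_{k+1}^{-1}-\g_k^{-1}\ge c$ for every $k$.
Adding these inequalities for $j\le k\le J$ gives $d_j\ge c(J+1-j)\g_j\g_{J+1}$. Therefore
\[
\sum_{j\le J}\frac{\g_j\g_{J+1}}{d_j^2}\le\frac1c\sum_{j\le J}\frac1{(J+1-j)\delta_j}\le\frac2c\Big(\sum_{j\le J}\delta_j^{-2}\Big)^{1/2}=o(n^{1/2}),
\]
and \eqref{eqRho} gives $\g_{J+1}\rho=o_\pr(n^{-1/2})$.
\end{proof}

\section{Normal approximation}\label{appCLT}

\begin{lem}\label{lemCLT}
Let $V_1,\dots,V_n$ be independent centered random vectors in $\R^J$ whose sum $S$ has identity covariance, and let $Z$ be standard normal in $\R^J$. Then
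\[
\W(S,Z)^2\le96\sum_i\E\psi(\|V_i\|).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a coupling.}
Let $B$ be an independent standard Brownian motion in $\R^J$. Put $H_t=tS+B_t$ and
\[
m_t=\E[S|H_t],\qquad A_t=\E[S-B_t|H_t]=(1+t)m_t-H_t .
\]
Bayes' formula gives versions that are continuous in $t>0$.
The bridge $H_u-(u/t)H_t=B_u-(u/t)B_t$, $u\le t$, is independent of $(S,B_t)$, so these conditional expectations are unchanged if we condition on $\mathcal F_t=\sigma(H_u:u\le t)$.
Increments of $B$ after time $t$ are independent of $\mathcal F_t$. Hence both $A_t$ and
\[
\widetilde B_t=H_t-\int_0^tm_u\,du=B_t+\int_0^t(S-m_u)\,du
\]
are $(\mathcal F_t)$-martingales.
L\'evy's characterization says that a continuous martingale started at zero with quadratic covariation $tI$ is a standard Brownian motion, and this applies to $\widetilde B$.
Now $H_t/(1+t)$ runs from $0$ to $S$, so the product rule gives
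\[
S=\int_0^\infty\frac{d\widetilde B_t}{1+t}+\int_0^\infty\frac{A_t}{(1+t)^2}\,dt .
\]
The first integral is standard normal. The second converges in $L^2$, since $\E\|A_t\|^2\le J(1+t)$.
Using $\E\ip{A_t}{A_u}=\E\|A_t\|^2$ for $t\le u$, we conclude that
\begin{equation}\label{eqTransport}
\W(S,Z)^2\le2\int_0^\infty\frac{\E\|A_t\|^2}{(1+t)^3}\,dt .
\end{equation}

\emph{Step 2: resampling one summand.}
Fix $t>0$. Let $D_i=V_i'-V_i$, where the $V_i'$ are copies of the $V_i$, independent of each other and of everything else.
Put
\[
M(x)=\exp\big(\ip x{B_t}-t\|x\|^2/2\big),\qquad \chi(x)=\ind(t\|x\|^2\le1).
\]
Weighting by $M(x)$ shifts $B_t$ by $tx$. For bounded measurable $f$, therefore,
\[
\E[D_i\chi(D_i)M(D_i)f(H_t)]=\E[D_i\chi(D_i)f(H_t+tD_i)]=-\E[D_i\chi(D_i)f(H_t)],
\]
where the second equality exchanges $V_i$ and $V_i'$.
Thus $\E[D_i\chi(D_i)\{1+M(D_i)\}|H_t]=0$.
Since $\E[\sum_iD_i|H_t]=-m_t$, it follows that
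\[
-A_t=\E[R|H_t],\qquad R=B_t+\sum_iD_i\,g(D_i),\qquad g=1-\tfrac12\chi\,(1+M).
\]

\emph{Step 3: two Gaussian integrals.}
Let $k(x)=\ip x{B_t}+g(x)-g(-x)$.
For fixed $x$, write $y=t\|x\|^2$ and $\xi=\ip x{B_t}\sim N(0,y)$.
If $y>1$, then $g(x)=1$ and $k(x)=\xi$.
If $y\le1$, then $g(x)=(1-e^{\xi-y/2})/2$ and $k(x)=\xi-e^{-y/2}\sinh\xi$, with second moments $(e^y-1)/4$ and $\sinh y-y$.
In both cases,
\begin{equation}\label{eqGK}
\E g(x)^2\le\min\{y,1\},\qquad \E k(x)^2\le\min\{y^3,y\}.
\end{equation}
Given $B_t$, the summands of $R$ are independent, so
\[
\E\|R-\E[R|B_t]\|^2\le\sum_i\E\big[\|D_i\|^2g(D_i)^2\big].
\]
Each $D_i$ is symmetric and $\sum_i\E D_iD_i^\top=2I$, so $\E[R|B_t]=\frac12\sum_i\E[D_ik(D_i)|B_t]$.
Testing against a unit vector and applying the Cauchy--Schwarz inequality gives
\[
\|\E[R|B_t]\|^2\le\tfrac12\sum_i\E[k(D_i)^2|B_t].
\]
With $r_i=\|D_i\|^2$, these two bounds and \eqref{eqGK} yield
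\[
\E\|A_t\|^2\le\E\|R\|^2\le\sum_i\E\Big[r_i\min\{tr_i,1\}+\tfrac12\min\{t^3r_i^3,tr_i\}\Big].
\]
We insert this in \eqref{eqTransport}.
Both $(1+t)^{-3}$ and $t(1+t)^{-3}$ integrate to $1/2$ on $(0,\infty)$, and $\int_0^\infty\min\{r^3,r/t^2\}\,dt=2r^2$. Hence
\[
\W(S,Z)^2\le\sum_i\E\big[\min\{r_i^2,r_i\}+\min\{2r_i^2,r_i/2\}\big]\le3\sum_i\E\psi(\|D_i\|).
\]
Finally, $\E\psi(\|D_i\|)\le32\,\E\psi(\|V_i\|)$ by \eqref{eqPsi}.
\end{proof}

\section{Additional discussion of the bootstrap rate}\label{appFalse}

The first example uses the slow convergence of a heavy-tailed sample variance.
The second adapts the lattice lower bound of \citet[Proposition~1.2]{Zhai18}.

\begin{proof}[Proof of Proposition~\ref{propFalse}]
Let $w_1,w_2,\dots$ be the Walsh functions on $[0,1]$ in Paley order.
When $J$ is a power of two, $w_1,\dots,w_J$ are constant on the dyadic intervals of length $1/J$, and their values form a Hadamard matrix.
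Let $U$ be uniform on $[0,1]$, let $\zeta$ be an independent uniform sign, and, for an orthonormal basis $\{\phi_j\}$, set
\[
X=\zeta\sum_{j\ge1}\g_j^{1/2}w_j(U)\phi_j,\qquad \g_j=2^{-2^j}.
\]
Let $J\to\infty$ through powers of two, so slowly that $n\g_{J+1}^2\to\infty$.
Then $J=O(\log\log n)$.
The normalized scores are $\pm1$ and $\g_{j+1}=\g_j^2\le\g_j/4$, so Conditions~\ref{C1}--\ref{C4} hold.

(a) By \eqref{eqRep}, $\E^X\|T_J\|^2=\sigma^2$ and $\E^*\|T_J^*\|^2=\hat\sigma^2$, so $\W^X(T_J,T_J^*)\ge|\hat\sigma-\sigma|$.
The variable $\e^2$ is Pareto with index $5/4$.
By the classical stable limit theorem, $n^{-4/5}\sum_k(\e_k^2-\sigma^2)$ converges in law to a non-degenerate stable law, which has no atoms.
Since $\hat b_J=0$, \eqref{eqVar} shows that $n^{1/5}(\hat\sigma^2-\sigma^2)$ has the same limit. The claim follows.

(b) The vectors $z_i=J^{-1/2}\Gamma_J^{-1/2}X_i$ are uniform on $\{\pm e_1,\dots,\pm e_J\}$ for an orthonormal family $e_1,\dots,e_J$.
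Hence $\sum_iz_i\e_i$ has integer coordinates in this family.
We first compare this sum with $T_J$.
The operator $\Lambda=\sqrt n\,\Gamma_J^{-1/2}\hG_J^{1/2}$ satisfies $\|\Lambda\|^2\le n(1+\|\err\|/\g_J)\le2n$ on the event used in Appendix~\ref{appDesign}. Moreover,
\[
z_i-J^{-1/2}\Lambda a_i=J^{-1/2}\Gamma_J^{-1/2}\{\bar X+(I-\hP_J)(X_i-\bar X)\}.
\]
By \eqref{eqRho2}, $d_J\ge3\g_J/4$ and $\hat\g_{J+1}\le\g_{J+1}+\|\err\|=O_\pr(\g_J^2)$,
\[
\sum_i\|z_i-J^{-1/2}\Lambda a_i\|^2\le\frac nJ\Big(\|\Gamma_J^{-1/2}\bar X\|^2+\frac{\hat\g_{J+1}\rho}{\g_J}\Big)=O_\pr(1).
\]
Together with \eqref{eqRep} and $\hat\sigma=O_\pr(1)$, this gives
\begin{equation}\label{eqLattice}
\W^X\Big(\sum_iz_i\e_i,\sum_iz_i\e_i^*\Big)\le\sqrt{2n}\,\W^X(T_J,T_J^*)+O_\pr(1).
\end{equation}

We next show that the bootstrap sum stays away from the lattice.
Its $j$-th coordinate $N_j$ is a signed sum of $n_j$ independent bootstrap errors, where $n_j$ is binomial with parameters $n$ and $1/J$.
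By Theorem~\ref{thmMain}(a), $\|T_J\|\to1$ in probability.
By \eqref{eqDesign}, $\max_k|p_k-\bar\e|\le\sqrt J\,\|T_J\|(\sum_ih_i^2)^{1/4}=o_\pr(1)$.
Using also Chebyshev's inequality for the $n_j$, we may assume that
\[
\min_jn_j\ge n/(2J),\qquad \|T_J\|^2\ge1/2,\qquad \max_{k,l}|p_k-p_l|\le1/2 .
\]
As $\e_k$ is an integer and $q=0$, we have $\varphi=\E^*e^{2\pi\iota\e_1^*}=n^{-1}\sum_ke^{-2\pi\iota p_k}$, where $\iota^2=-1$.
The inequality $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$ gives
\[
1-|\varphi|^2\ge\frac8{n^2}\sum_{k,l}(p_k-p_l)^2=\frac{16J\|T_J\|^2}n\ge\frac{8J}n .
\]
Thus $\E^*\cos2\pi N_j\le|\varphi|^{n_j}\le e^{-2}<1/2$.
Since $1-\cos2\pi x\le2\pi^2\dist(x,\mathbb Z)^2$, we get $\E^*\dist(N_j,\mathbb Z)^2\ge1/(4\pi^2)$ for every $j$.
The left side of \eqref{eqLattice} is therefore at least $\sqrt J/(2\pi)$.
The claim follows because $J\to\infty$ and $2\pi\sqrt2<10$.
\end{proof}

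\end{document}
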